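# Pinned Noise Injection for Imitation Learning from a Fleet of Supervisors

Claude

*Autonomous unpublished manuscript*

## Abstract

In large-scale Imitation Learning, demonstrations come from a fleet of supervisors who solve the task in different ways. Labeling the agent's own rollouts can then fail, because the labeler does not share the intent on which the agent has been acting. We study the case where each episode has a new deterministic supervisor, who loses at most $\mu$ reward per overridden action. The learner has $e^d$ candidate models of the fleet, each of entropy at most $h$. One of them mispredicts at most a fraction $\eta$ of the actions, in expectation under any rollout.

For a per-step reward gap $\alpha$, we show that the horizon $T$ is replaced by $k^*=\min\{T,\mu h/\alpha\}$. Our algorithm gives the supervisor control at $O(k^*)$ random steps and injects the learner's predictions as noise elsewhere. It tolerates $\eta$ of order $\alpha/k^*$ and uses $O(k^*(d+\log(1/\alpha))/\alpha^2)$ labels, together with label-free rollouts.

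We prove matching lower bounds when $\alpha$ is small, $h\le T$, and $h$ and $d$ exceed polylogarithmic thresholds. The label count is optimal up to one logarithm. The tolerance is optimal up to a constant, among learners whose number of episodes does not depend on the state space. Any combination of on-policy labeling and $\epsilon$-greedy demonstrations can require $\exp(\Omega(\min\{h,\eta T\}))$ episodes.

## 1. Introduction

In Imitation Learning (IL), an agent trained on a supervisor's trajectories must later act on its own. Its errors lead it to unfamiliar states, so an error rate $\eta$ can cost of order $\eta T$ reward per step (Ross & Bagnell, 2010). On-policy methods such as DAgger label the states that the agent visits. If the supervisor can recover from any action at cost $\mu$, they replace the factor $T$ by $\mu$ (Ross et al., 2011).

Laskey et al. (2017) considered collecting data at scale, for instance from many human drivers at once. They conjectured that data should then stay close to the supervisor's own behavior. Their algorithm, Dart, injects noise into the supervisor to reduce the Total Variation (TV) distance between the demonstrations and the rollouts of the final agent. However, their bound on this distance becomes vacuous on long tasks with a fixed error rate.

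A fleet of drivers raises a further difficulty: the drivers disagree. Suppose half of them always steer left, half always steer right, and the task rewards repeating the previous action. Each driver is optimal and recovers at cost $\mu=2$. Yet on any rollout of the agent, a new driver's label is a fair coin. An agent that fits these labels earns about half the reward.

A fleet therefore needs some control during data collection, so that each trajectory reflects the intent of the person labeling it. We determine how much. If the fleet's styles have entropy $h$ and the target gap per step is $\alpha$, the relevant number of steps is the **effective horizon**

$$k^*=\min\{T,\ \mu h/\alpha\}.$$

Under the assumptions of Sec. 2, we obtain the last row of the following table. Here $d$ is the log-size of the model class, and constants and logarithms are omitted.

| Setting | Tolerated error rate $\eta$ | Labels when $\eta=0$ |
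|---|---|---|
| One supervisor, on-policy (Ross et al., 2011; Li & Zhang, 2025) | $\alpha/\mu$ | $\mu d/\alpha$ |
| Fleet, Behavior Cloning (Ross & Bagnell, 2010; Foster et al., 2024) | at best $\alpha/T$ | $Td/\alpha^2$ |
| Fleet, this paper | $\alpha/k^*$ | $k^*d/\alpha^2$ |

Theorem 5.3 attains both entries with one algorithm, for any finite state and action spaces. Theorems 6.1 and 6.2 give matching lower bounds for small $\alpha$, $h\le T$, and $h,d$ above polylogarithmic thresholds. Theorem 6.1 lets the state space be large relative to the number of episodes.

In this range, the best gap on long tasks with $L$ labels is, up to logarithms,

$$\sqrt{\mu h\eta}+(\mu hd/L)^{1/3},$$

compared with $\mu\eta+\mu d/L$ for a single supervisor. Diversity changes both exponents, but the horizon can still be removed. Theorem 6.3 shows that combining on-policy labels with $\epsilon$-greedy demonstrations does not achieve this.

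Our algorithm rests on one observation. After seeing a supervisor act at $k$ random steps, a learner can predict all but about a fraction $h/k$ of their other actions. We execute these predictions, so their errors become the injected noise. The final agent keeps the same predictor and simulates only the $k$ supervised steps. Covariate shift can then accumulate only over those steps.

## 2. Problem Statement

**Modeling Choices and Assumptions.** The environment has a finite state set $\mathcal S$, a set $\mathcal A$ of $K$ actions, Markovian dynamics and horizon $T$. Time is part of the state. Rewards $r(s,a)\in[0,1]$ are never observed, and the dynamics are unknown.

A *supervisor* is a deterministic policy $\pi:\mathcal S\to\mathcal A$, with value functions $V^\pi$ and $Q^\pi$. A *fleet* $F$ is a distribution over supervisors. A *model* $\theta$ is also a distribution over deterministic policies, which we call *styles*. An example is a network with a discrete random latent input.

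For a trajectory $\xi$, let $J(\pi,\pi'|\xi)$ count the states of $\xi$ at which $\pi$ and $\pi'$ disagree. Logarithms are natural, and $\mu,h,d\ge1$.

1. **Recoverability.** Every supervisor in the support of $F$ satisfies $V^\pi(s)-Q^\pi(s,a)\le\mu$ for all $s,a$.
2. **Model class.** The learner knows a class $\Theta$ with $2\le|\Theta|\le e^d$. Each $\theta\in\Theta$ has Shannon entropy at most $h$.
3. **Approximation.** For some $\theta^\circ\in\Theta$, there is a joint law of $(\pi,\pi^\circ)$ with marginals $F$ and $\theta^\circ$ such that $E\,J(\pi,\pi^\circ|\xi)\le\eta T$. This holds for every rule that chooses the actions of $\xi$, even one that depends on the pair.

The entropy of $F$ itself is unrestricted. Each supervisor may depart from its style in an individual way.

**Data Collection.** Each episode draws a new, anonymous supervisor $\pi\sim F$. The learner chooses every executed action. It may request the *label* $\pi(s)$ at the current state or at an earlier state of the same episode. A *label budget* is a hard limit on the total number of requests. Episodes without requests are *label-free*.

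**Objective.** The learner outputs an *agent*: a randomized, possibly history-dependent policy that uses no labels. Write $V(\cdot)$ for expected total reward and $V(F)=E_{\pi\sim F}V(\pi)$. The goal is to minimize

$$\Delta=\frac{V(F)-E\,V(\text{agent})}{T}.$$

## 3. Off and On-Policy Imitation Learning

### 3.1. Off-Policy IL

A fleet is equivalent to one stochastic, history-dependent policy. When $\eta=0$, the analysis of log-loss Behavior Cloning by Foster et al. (2024) therefore gives $\Delta\le\alpha$ from $O(d/\alpha^2)$ demonstrations. Each demonstration costs $T$ labels. Rohatgi et al. (2025) allow misspecification, measured by Hellinger distance between whole trajectories. That distance can be maximal once $\eta T\ge1$.

Dart replaces the supervisor's action by another random action with probability $\epsilon$. Theorem 5.1 of Laskey et al. (2017) bounds the resulting TV distance by $\sqrt{1-(E\,d_\epsilon)^2}$, where

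$$d_\epsilon=\left(\tfrac{\epsilon}{K-1}\right)^{J/2}(1-\epsilon)^{(T-J)/2}$$

and $J$ counts the agent's errors. If $J=\eta T$ with $0<\eta<1$, then $d_\epsilon$ decays exponentially in $T$ for every $\epsilon$. We keep their objective of matching distributions in TV, and change the noise.

### 3.2. On-Policy IL

Li & Zhang (2025) obtain $\Delta=O(\mu d/L)$ from $L$ labels for one deterministic, realizable supervisor. Sriraman et al. (2026) treat one supervisor observed through per-step noise. Neither setting has a hidden intent that persists through an episode.

Nguyen & Daumé (2020), Sun et al. (2023) and Datta et al. (2023) propose and test interactive methods for several supervisors. Joshi et al. (2026) study efficient learning from heterogeneous reasoning traces. To our knowledge, minimax rates for interactive imitation of a fleet were not known.

Swamy et al. (2022) study supervisors with hidden knowledge of the environment. In that setting it can be harmful for an agent to condition on its own past actions. With a private intent, as here, some conditioning is needed. Theorem 6.1 exploits the difficulty of telling the two cases apart.

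DAgger can also mix supervisor and agent actions at random, which includes the '50/50' baseline of Laskey et al. We use such a mixture with two changes. The predictor conditions on exactly the steps that the supervisor controlled, and the mixture remains in place at test time.

Our upper bound uses three known tools:

- Random conditioning makes the remaining variables predictable, as in the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).
- Exponential weights can learn from randomly sampled labels (Cesa-Bianchi et al., 2005).
- Scheffé tests select a distribution in TV (Devroye & Lugosi, 2001), and random pivots reduce the number of tests (Acharya et al., 2018).

## 4. The Covariate Shift Problem for a Fleet

### 4.1. Bounding the Mismatch

Fix $1\le k\le T$ and let $\beta=k/T$. A *noise rule* $\sigma(a|s,Z)$ is a distribution over actions, given a state $s$ and a list $Z$ of state-action pairs.

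For a distribution $G$ over policies, a **pinned rollout** draws $\pi\sim G$ and starts with $Z$ empty. At each step it tosses an independent coin $\chi_t\sim\mathrm{Bernoulli}(\beta)$.

- If $\chi_t=1$, it executes $a_t=\pi(s_t)$ and appends $(s_t,a_t)$ to $Z$. We call this pair a *pin*.
- If $\chi_t=0$, it executes $a_t\sim\sigma(\cdot|s_t,Z)$.

Let $P_G^\sigma$ be the law of the record $\zeta=(\chi_t,s_t,a_t)_{t<T}$. With $G=F$, this is a noise-injected demonstration that uses $k$ labels on average. With $G=\theta$, it is a label-free agent, which we denote by $(\theta,\sigma)$.

**Lemma 4.1** *Under Assumption 3, every noise rule satisfies*

$$\|P_F^\sigma-P_{\theta^\circ}^\sigma\|_{TV}\le k\eta .$$

[See Appendix for Proof]

Errors made by $\sigma$ do not appear in this bound, because they occur in the same way during training and testing.

### 4.2. The Effect on Reward

Define the *noise level* $\epsilon(\sigma)$ as the expected fraction of steps in a demonstration at which $a_t\neq\pi(s_t)$.

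**Lemma 4.2** *Under Assumption 1, for every $\theta$ and $\sigma$,*

$$\frac{V(F)-V(\theta,\sigma)}{T}\le\mu\,\epsilon(\sigma)+\|P_F^\sigma-P_\theta^\sigma\|_{TV}.$$

[See Appendix for Proof]

More pins allow a lower noise level, but they increase the mismatch. We now control both terms.

## 5. Pinned Noise Injection

### 5.1. Learning the Noise

Let $\mathrm{err}(\pi,Z)$ count the pins in $Z$ with which $\pi$ disagrees. Given weights $W$ on $\Theta$, define

$$\sigma_W(a|s,Z)\ \propto\ \sum_{\theta}W(\theta)\,E_{\pi\sim\theta}\!\left[e^{-\mathrm{err}(\pi,Z)}\,\mathbf 1\{\pi(s)=a\}\right].\tag{1}$$

Start with $W_1\equiv1$. At iteration $i$, collect one demonstration with the rule $\sigma_{W_i}$. If its pins are $Z_i$, update

$$W_{i+1}(\theta)=W_i(\theta)\,E_{\pi\sim\theta}\,e^{-\mathrm{err}(\pi,Z_i)}.\tag{2}$$

**Lemma 5.1** *Let $N=\lceil d/h\rceil$, and let $\sigma=\sigma_{W_i}$ for a uniform $i\in\{1,\dots,N\}$. Under Assumptions 2 and 3,*

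$$E\,\epsilon(\sigma)\le2(1-\beta)\left(\frac{2h}{k}+\eta\right).$$

[See Appendix for Proof]

### 5.2. Optimizing the Mismatch

We now freeze $\sigma$, drop it from the notation, and collect $M$ demonstrations in one parallel batch. It remains to find a model whose agent is close to these demonstrations in TV.

Let $\theta[\zeta]$ be the probability that a style drawn from $\theta$ agrees with every pin of $\zeta$. Then

$$P_\theta(\zeta)=\theta[\zeta]\,\Lambda(\zeta),\tag{3}$$

where $\Lambda$ collects the probabilities of the initial state, transitions, coins and noise. Since $\Lambda$ does not depend on $\theta$, likelihood ratios can be computed without the dynamics.

For $\theta'\neq\theta$, let $A(\theta',\theta)=\{\zeta:\theta'[\zeta]>\theta[\zeta]\}$. Assign ties by a fixed order on $\Theta$, so that $A(\theta,\theta')$ is the complement. Define

$$\Gamma(\theta',\theta)=P_{\theta'}(A(\theta',\theta))-P_F(A(\theta',\theta)),\qquad
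\delta(\theta',\theta)=E_{P_{\theta'}}\left(1-\frac{\theta[\zeta]}{\theta'[\zeta]}\right)_+ .$$

Let $\hat\Gamma$ and $\hat\delta$ be the empirical versions, computed from the $M$ demonstrations and $M$ label-free rollouts of $(\theta',\sigma)$. Set

$$\gamma=\sqrt{\frac{d+\log(3M)}{M}},\qquad R=\lceil\log_2(M|\Theta|)\rceil .$$

**Algorithm 1: Tack**

*Input:* $k$, $M$.

1. Run $N$ iterations of Eqs. 1 and 2, and choose $\sigma$ as in Lemma 5.1.
2. Collect $M$ demonstrations from $P_F^\sigma$.
3. Set $\mathcal C=\Theta$. Repeat the following at most $R$ times, stopping if $\mathcal C$ is empty.
   - Draw a uniform *pivot* $\theta'\in\mathcal C$ and roll out $(\theta',\sigma)$ $M$ times.
   - Give it the score $\max_{\theta\in\Theta\setminus\{\theta'\}}\hat\Gamma(\theta',\theta)$.
   - Keep in $\mathcal C$ only those $\theta\ne\theta'$ with $2\hat\Gamma(\theta',\theta)-\hat\delta(\theta',\theta)>5\gamma$.
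4. Return $(\hat\theta,\sigma)$, where $\hat\theta$ is the pivot with the smallest score.

If more than $2k(N+M)$ labels would be needed, stop and return any agent.

**Lemma 5.2** *Under Assumptions 2 and 3, for every fixed $\sigma$, steps 2–4 without the label limit give*

$$E\,\|P_F-P_{\hat\theta}\|_{TV}\le5k\eta+16\gamma .$$

[See Appendix for Proof]

**Theorem 5.3** *Under Assumptions 1–3, Tack uses at most $2k(N+M)$ labels and $RM$ additional label-free episodes, and*

$$\Delta\le2\mu\left(1-\frac kT\right)\left(\frac{2h}k+\eta\right)+5k\eta+17\gamma .$$

*In particular, let $0<\alpha\le1/2$ and $\eta\le\alpha/(400k^*)$. Then $k=\min\{T,16\mu h/\alpha\}$ and a suitable $M$ give $\Delta\le\alpha$ with*

$$O\!\left(\frac{k^*(d+\log(1/\alpha))}{\alpha^2}\right)\text{ labels and }\ O\!\left(\frac{(d+\log(1/\alpha))^2}{\alpha^2}\right)\text{ episodes.}$$

[See Appendix for Proof]

With this choice of $k$, the demonstrations in the batch deviate from their supervisors on an expected $O(\alpha/\mu)$ fraction of steps. Only the first $\lceil d/h\rceil$ demonstrations are collected sequentially.

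### 5.3. Using a Sequence Model

Tack enumerates models and styles. The same idea also applies to any predictor $p(a|s,Z)$, such as a network trained on pins with the log loss. We use $p$ as the noise rule. The agent runs a pinned rollout in which the pins are also sampled from $p$.

Let $\lambda=\frac1k\,\mathrm{KL}(P_F^p\,\|\,P_{\text{agent}})$. By the chain rule, $\lambda$ is the excess log loss of $p$ per pin, on the demonstrations that $p$ itself induces.

**Proposition 5.4** *Suppose the supervisors $\pi_z$ are indexed by a variable $z$ of entropy at most $h$. If they are deterministic and satisfy Assumption 1, then*

$$\Delta\le\mu(h/k+\lambda)+\sqrt{k\lambda/2}.$$

*If they are stochastic and each $Q^{\pi_z}(s,\cdot)$ has range at most $\mu$, then*

$$\Delta\le\mu\sqrt{(h/k+\lambda)/2}+\sqrt{k\lambda/2}.$$

[See Appendix for Proof]

## 6. Lower Bounds

In this section, $C$ is a large universal constant and $c>0$ is a small one. All instances have two actions and satisfy Assumptions 1–3.

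### 6.1. Approximation Error

With one supervisor, DAgger tolerates an error rate of order $\alpha/\mu$. With a fleet, no algorithm does, even when labels are free.

**Theorem 6.1** *Let $\alpha\le1/C$, $C\log(1/\alpha)\le h\le T$ and $\eta\ge C\alpha/k^*$. For every $n$, there are a state space and a class of two models such that every learner using at most $n$ episodes has $\Delta>\alpha$ on some instance.*

[See Appendix for Proof]

The proof builds two worlds with the same observable correlation between early and late actions. In one world the correlation is part of the supervisors' skill. In the other it comes from rare departures from their styles, and copying it is harmful.

### 6.2. Number of Labels

**Theorem 6.2** *Let $\eta=0$, $\alpha\le1/C$, $d\ge C\log(1/\alpha)$ and $C\log^2(\mu/\alpha)\le h\le T$. There are dynamics and a model class such that every learner with label budget*

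$$L\le\frac{c\,k^*d}{\alpha^2\log(\mu/\alpha)}$$

*has $\Delta>\alpha$ on some instance. So does every learner that requests labels in at most $cd/\alpha^2$ episodes. Both claims hold even if the dynamics are known.*

[See Appendix for Proof]

Here a supervisor gives useful advice only if the trajectory has closely followed its style. Each useful episode therefore costs about $k^*$ labels. The second claim shows that methods which label whole trajectories need $\Omega(Td/\alpha^2)$ labels.

### 6.3. On-Policy and ε-Greedy Data

Call an episode *on-policy* if its actions are chosen without using its own labels. Call it *$\epsilon$-greedy* if each of the supervisor's actions is flipped independently, at a rate $\epsilon\in[0,1]$ chosen before the episode. These two types cover Behavior Cloning and Dart. They also cover DAgger with the schedule used by Laskey et al. (2017).

**Theorem 6.3** *Let $\mu=1$, $4\le h\le T$ and $n\le c\exp(c\min\{h,\eta T\})$. There are a state space and a class of two models such that every learner using at most $n$ episodes, each on-policy or $\epsilon$-greedy, has $\Delta\ge c$ on some instance. If all episodes are on-policy, the same holds with $\eta=0$ and $n\le ce^{ch}$.*

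[See Appendix for Proof]

For example, take $\eta$ to be a small constant times $1/h$, and $T\ge h^2$. These methods need $e^{\Omega(h)}$ episodes to reach a small constant gap, whereas Tack needs $O(1)$.

## 7. Conclusion & Future Work

For a fleet of recoverable supervisors, the entropy of their styles takes the place of the horizon. The effective horizon $k^*$ determines both the tolerable approximation error and the number of labels. Noise injection attains these limits when the noise comes from the learner's own predictions.

Several questions remain. Our label bounds differ by a factor $\log(\mu/\alpha)$, and our lower bounds do not cover very small entropies. We have no matching lower bound for stochastic styles. Tack is not computationally efficient for large classes, and we have not tested the sequence-model version experimentally. Finally, we count labels, although a human may need to watch a whole episode in order to supply a few.

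## 8. Appendix

### 8.1. Upper Bounds

**Proof of Lemma 4.1.** Draw $(\pi,\pi^\circ)$ as in Assumption 3. Run the two rollouts with the same coins, noise and transitions. They coincide until a pinned step at which $\pi(s_t)\ne\pi^\circ(s_t)$. Each $\chi_t$ is independent of $(s_t,\pi,\pi^\circ)$. Along the demonstration, the expected number of such steps is therefore $\beta\,E\,J(\pi,\pi^\circ|\xi)\le k\eta$. ∎

**Proof of Lemma 4.2.** Conditional on $\pi$, the value function telescopes along the demonstration:

$$V(\pi)-E\sum_t r(s_t,a_t)=E\sum_t\big(V^\pi(s_t)-Q^\pi(s_t,a_t)\big).\tag{4}$$

A term is zero when $a_t=\pi(s_t)$, and at most $\mu$ otherwise. So demonstrations earn at least $V(F)-\mu T\epsilon(\sigma)$ in expectation. Total reward lies in $[0,T]$, so passing from $P_F^\sigma$ to $P_\theta^\sigma$ loses at most $T$ times their TV distance. ∎

**Proof of Lemma 5.1.** Let $(\pi_i,\pi_i^\circ)$ be the coupled pair in iteration $i$. Let $q_{it}$ be the probability that the noise rule, at step $t$, assigns to actions other than $\pi_i(s_t)$. Consider the potential

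$$\Phi=\sum_\theta W_i(\theta)\,E_{\pi\sim\theta}\,e^{-\mathrm{err}(\pi,Z)},$$

where $Z$ is the current list of pins. It starts at $|\Theta|$, and by Eq. 2 it does not change between iterations. Each pin multiplies it by

$$1-(1-e^{-1})q_{it}\le e^{-q_{it}/2}.$$

At the end,

$$\Phi\ge W_{N+1}(\theta^\circ)\ge\prod_i\theta^\circ(\pi_i^\circ)\,e^{-\mathrm{err}(\pi_i^\circ,Z_i)}.$$

Taking logarithms gives

$$\frac12\sum_{i,t}\chi_{it}q_{it}\le d+\sum_i\Big(-\log\theta^\circ(\pi_i^\circ)+\mathrm{err}(\pi_i^\circ,Z_i)\Big).$$

The first term in the parentheses has mean at most $h$. The second has mean at most $k\eta$, as in Lemma 4.1. Since $\chi_{it}$ is independent of $q_{it}$,

$$\frac\beta2\sum_{i,t}E\,q_{it}\le d+N(h+k\eta)\le N(2h+k\eta).$$

The claim follows from $E\,\epsilon(\sigma)=\frac{1-\beta}{NT}\sum_{i,t}E\,q_{it}$. ∎

**Proof of Lemma 5.2.** By Eq. 3, $\delta(\theta',\theta)=\|P_{\theta'}-P_\theta\|_{TV}$, and the set $A(\theta',\theta)$ attains this distance. Hence

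$$\Gamma(\theta',\theta)+\Gamma(\theta,\theta')=\delta(\theta',\theta),\qquad\Gamma(\theta',\theta)\le\|P_{\theta'}-P_F\|_{TV}.\tag{5}$$

In particular, $\Gamma(\theta^\circ,\theta)\le k\eta$ for every $\theta\neq\theta^\circ$, by Lemma 4.1.

For the analysis, draw $M$ rollouts of every model in advance. The algorithm uses at most $3|\Theta|^2$ empirical means of $[0,1]$-valued variables. By Hoeffding's inequality, all of them are within $\gamma$ of their expectations, except with probability $6|\Theta|^2e^{-2M\gamma^2}\le1/M$.

Fix samples for which this holds. Then $\hat\Gamma$ has error at most $2\gamma$. By Eq. 5, the statistic $2\hat\Gamma(\theta',\theta)-\hat\delta(\theta',\theta)$ is within $5\gamma$ of $\Gamma(\theta',\theta)-\Gamma(\theta,\theta')$.

If $\theta$ survives the pivot $\theta'$, then $\Gamma(\theta',\theta)>\Gamma(\theta,\theta')$, so $\theta'$ would not survive the pivot $\theta$. A uniform pivot therefore leaves at most $|\mathcal C|/2$ candidates in expectation. After $R$ pivots, $\mathcal C$ is empty except with probability $1/M$.

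Suppose it is empty, and let $\theta'$ be the pivot that removed $\theta^\circ$. Either $\theta'=\theta^\circ$, or

$$\Gamma(\theta',\theta^\circ)\le\Gamma(\theta^\circ,\theta')+10\gamma,\quad\text{which gives}\quad\delta(\theta',\theta^\circ)\le2k\eta+10\gamma .$$

In both cases $\|P_{\theta'}-P_F\|_{TV}\le3k\eta+10\gamma$. So the score of $\theta'$ is at most $3k\eta+12\gamma$.

The score of $\hat\theta$ is no larger. If $\hat\theta\neq\theta^\circ$, it follows that $\Gamma(\hat\theta,\theta^\circ)\le3k\eta+14\gamma$, and so $\delta(\hat\theta,\theta^\circ)\le4k\eta+14\gamma$. In either case,

$$\|P_{\hat\theta}-P_F\|_{TV}\le5k\eta+14\gamma .$$

The two failure events add at most $2/M\le2\gamma$. ∎

**Proof of Theorem 5.3.** Without the limit, the number of labels is binomial with mean $k(N+M)\ge M$. By Chebyshev's inequality, it exceeds twice its mean with probability at most $1/M\le\gamma$. Adding this probability to the bounds of Lemmas 4.2, 5.1 and 5.2 proves the inequality.

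Now take $k=\min\{T,16\mu h/\alpha\}\le16k^*$. If $k=T$, the first term vanishes. Otherwise $4\mu h/k=\alpha/4$ and $2\mu\eta\le k\eta$. In both cases,

$$\Delta\le\alpha/4+6k\eta+17\gamma\le\alpha/2+17\gamma .$$

Let $M$ be a large constant times $(d+\log(1/\alpha))/\alpha^2$. Then $17\gamma\le\alpha/2$, $N\le M$ and $R=O(d+\log(1/\alpha))$. ∎

**Proof of Proposition 5.4.** Let $Z_t$ be the pins before step $t$, and let $\mathrm{KL}_t$ be the divergence of $\pi_z(\cdot|s_t)$ from $p(\cdot|s_t,Z_t)$. The law of a demonstration given $z$ differs from the agent's law only in the factors at the pins. Therefore

$$\beta\sum_tE\,\mathrm{KL}_t=E\log\frac{P_F^p(\zeta|z)}{P_{\text{agent}}(\zeta)}=I(z;\zeta)+k\lambda\le h+k\lambda .$$

So the average of $E\,\mathrm{KL}_t$ over $t$ is at most $h/k+\lambda$.

In Eq. 4, pinned steps contribute zero in expectation. Every other step contributes at most $\mu$ times the TV distance between $\pi_z(\cdot|s_t)$ and $p(\cdot|s_t,Z_t)$. This distance is at most $\mathrm{KL}_t$ for deterministic $\pi_z$, since $1-x\le-\log x$. In general it is at most $\sqrt{\mathrm{KL}_t/2}$ by Pinsker's inequality, and we average using Jensen's inequality. Finally, Pinsker's inequality bounds the TV distance between demonstration and agent by $\sqrt{k\lambda/2}$. ∎

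### 8.2. Lower Bounds

The three constructions share a layout, with actions $\pm1$.

- The **first part** of an episode has zero reward. The state records the time, the executed actions and, where one is used, a uniform initial context $i\in[I]$.
- The first part contains $B$ **blocks** of $\ell$ steps. A style includes a vector $x\in\{\pm1\}^B$ and plays $x_j$ throughout block $j$. We write $D$ for the number of block steps at which the executed action differs from this.
- At the end of the first part, the environment draws some variables and adds them to the state.
- In the **second part**, of length $T_2\ge T/2$, only the clock changes. Each supervisor repeats one action $w$.

An override in the second part costs at most 1. Recoverability therefore needs checking only in the first part.

**Proof of Theorem 6.1.** Set

$$m=\left\lfloor\frac1{25\alpha}\right\rfloor\ge4,\qquad B=\lfloor h/4\rfloor,\qquad\ell=\left\lceil\frac T{\mu mB}\right\rceil,\qquad I=24m(n+1)^2 .$$

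The first part consists of the blocks, and has length $B\ell\le B+T/(\mu m)\le T/2$. The environment then draws $j\in[B]$, $y\in\{\pm1\}$ and an independent uniform $v\in[m]$. Let $X_j$ be the average executed action in block $j$. In the second part, define $Y_t=a_t\,y\,X_j$.

There are two models.

- In $\theta_1$, a style is a uniform pair $(x,\omega)$ with $\omega\in\{\pm1\}$. It plays $w=\omega$.
- In $\theta_2$, a style also has a uniform key $\kappa\in[m]$. It plays $w=x_jy$ if $v=\kappa$, and $w=\omega$ otherwise.

Both entropies are at most $(B+1)\log2+\log m\le h$.

*World 1.* Each context $i$ has a hidden pair $(j_i,u_i)\in[B]\times\{\pm1\}$. These pairs are drawn independently and uniformly, once, as part of the instance. The environment sets $j=j_i$ and $y=u_i\nu$, where $\nu$ is a fresh sign with $P(\nu=1)=3/4$. The reward in the second part is

$$\tfrac12\big(1+\psi(yu_i)Y_t\big),\qquad\psi(1)=-\tfrac13,\quad\psi(-1)=-1 .$$

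Note that $E\,\nu\psi(\nu)=0$ and $E\,\psi(\nu)=-1/2$.

A supervisor is a style from $\theta_1$ that is modified with probability $2/m$. In context $i$, a modified supervisor plays $\omega u_i$ throughout block $j_i$. Assumption 3 holds, because

$$\frac{2\ell}{mT}\le\frac2{mT}+\frac2{\mu m^2B}=O\!\left(\frac\alpha T+\frac{\alpha^2}{\mu h}\right)=O\!\left(\frac{\alpha}{k^*}\right).$$

Since $E\,\nu\psi(\nu)=0$, every supervisor has value $T_2/2$ whatever is executed in the first part. So Assumption 1 holds, and $V(F)=T_2/2$.

*World 2.* The pair $(j,y)$ is fresh and uniform, the fleet is $\theta_2$, and the reward in the second part is $(1+Y_t)/2$. Given the executed first part, a supervisor has value

$$T_2\Big(\frac12+\frac1{2mB}\sum_{j}x_jX_j\Big).$$

One override lowers this by $T_2/(mB\ell)\le\mu$. So Assumption 1 holds, and $V(F)=T_2(\frac12+\frac1{2m})$.

*The worlds look the same.* Consider an episode with a new context, and let $\tilde x$ be the supervisor's vector of block actions. Everything the learner observes is determined by its own choices and the tuple $(i,\tilde x,j,y,v,w)$. In both worlds, $(\tilde x,j,y,v)$ is uniform. The sign $\tilde x_jyw$ is independent of it, and equals 1 with probability $\frac12+\frac1{2m}$.

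This is immediate in World 2. In World 1, the sign is uniform for an unmodified supervisor. For a modified one, $(\tilde x_j,y)=(\omega u_i,u_i\nu)$ is uniform and independent of $\nu$, and the sign equals $\nu$. Mixing the two cases gives $\frac2m\cdot\frac34+(1-\frac2m)\frac12=\frac12+\frac1{2m}$.

*Conclusion.* The contexts of the $n$ training episodes and one test episode are distinct except with probability $1/(24m)$. Conditional on their being distinct, the training data and the test trajectory have the same joint law in both worlds. Let $\bar Y$ be the conditional mean of $Y_t$ in the test episode, averaged over the second part.

In World 1, the test episode's sign $\nu$ is independent of everything the agent sees, because $u_i$ is uniform and has not been used before. So the gaps in the two worlds, the first averaged over the hidden pairs, satisfy

$$\Delta_1\ge\frac{T_2}{T}\cdot\frac{\bar Y}4-\frac1{24m},\qquad\Delta_2\ge\frac{T_2}{T}\cdot\frac{1/m-\bar Y}2-\frac1{24m}.$$

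Hence $2\Delta_1+\Delta_2\ge\frac1{4m}-\frac1{8m}=\frac1{8m}$. Some instance therefore has $\Delta\ge\frac1{24m}>\alpha$. ∎

**Proof of Theorem 6.2.** Let $|\Theta|=\lfloor e^d\rfloor$ and $d_0=\log|\Theta|\ge d/2$. Set

$$m=\left\lfloor\frac1{16\alpha}\right\rfloor\ge32,\qquad b=\left\lfloor\frac h{8\log(m\mu)}\right\rfloor,\qquad B=\min\left\{\left\lfloor\frac T2\right\rfloor,\left\lfloor\frac{bm\mu}{16}\right\rfloor\right\},$$

and let $q=b/B\le1/2$, $\ell=\lfloor T/(2B)\rfloor\ge T/(4B)$ and $D_0=\lceil b\ell/8\rceil$.

For large $C$, the hypotheses give $e^{b/16}\ge4m^2\mu$. Together with $e^{b/16}\ge b/16$, this yields the first of the following bounds. The other two follow directly from the definitions and hypotheses:

$$e^{-b/8}\le\frac1{4mB},\qquad e^{-d_0/4}\le\frac1{4m},\qquad B=\Omega\!\left(\frac{k^*}{\log(\mu/\alpha)}\right).\tag{6}$$

*The instance.* The first part consists of the blocks. The environment then draws $\varphi\in\{\pm1\}^\Theta$, $v\in[m]$ and $\tau\in[D_0]$, independently and uniformly.

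In model $\theta$, the signs $x_j$ are independent with $P(x_j=1)=q$. A style also has a uniform sign $\omega$ and a uniform key $\kappa\in[m]$. It plays

$$w=\begin{cases}\varphi_\theta&\text{if }v=\kappa\text{ and }D<\tau,\\ \omega&\text{otherwise.}\end{cases}$$

The entropy is at most $b\log(e/q)+\log(2m)\le h/8+\log(2m)\le h$.

In instance $\theta$, the fleet is $\theta$ and the reward in the second part is $\mathbf 1\{a_t=\varphi_\theta\}$. After $D$ overrides in the first part, a supervisor has value

$$T_2\Big(\frac12+\frac{(1-D/D_0)_+}{2m}\Big).$$

One more override costs at most $T/(2mD_0)\le16B/(mb)\le\mu$. So Assumption 1 holds, and $V(F)=T_2(\frac12+\frac1{2m})$.

Call an episode *informative* if $D<\tau$ and a label is requested in its second part.

*Step 1: informative episodes are expensive.* Call a block *probed* if one of its labels is requested before its last action is executed. Fix the earlier episodes, the learner's coins and $(\varphi,v,\tau)$. These determine whether the current episode requests any label, because nothing observed before the first request depends on the supervisor.

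Whether block $j$ is probed is now determined by $x_1,\dots,x_{j-1}$. If it is unprobed, so is the fraction $f$ of its executed actions that equal $+1$. Its fraction $g_j$ of overridden steps then satisfies

$$E[e^{-g_j}\mid x_1,\dots,x_{j-1}]=(1-q)e^{-f}+qe^{-(1-f)}\le1-(1-e^{-1})q\le e^{-q/2}.$$

The first inequality uses convexity in $f$ and $q\le1/2$. It follows that

$$E\exp\sum_{j\text{ unprobed}}(q/2-g_j)\le1 .$$

If $D<\tau$, then $\sum_jg_j\le D/\ell<b/8$. If at least $B/2$ blocks are also unprobed, the exponent is at least $b/4-b/8$. By Markov's inequality, both happen with probability at most $e^{-b/8}$.

At most $L$ episodes request a label. So the expected number of informative episodes with at least $B/2$ unprobed blocks is at most $Le^{-b/8}$. By Markov's inequality and Eq. 6, their number exceeds $L/B$ with probability at most $1/(4m)$. Every other informative episode costs more than $B/2$ labels.

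Let $n_0=m^2d_0/2$. For small $c$, the assumed budget gives $3L/B\le n_0$. In every instance, there are thus at most $n_0$ informative episodes, except with probability $1/(4m)$. The same holds trivially if at most $cd/\alpha^2$ episodes request labels.

*Step 2: $n_0$ informative episodes are too few.* Consider the learner's transcript, augmented with each episode's vector $x$. Let $P_0$ be its law when all supervisors play $w=\omega$. Let $P'_\theta$ be its law in instance $\theta$, altered so that supervisors play $w=\omega$ once $\lfloor n_0\rfloor$ informative episodes have occurred. By Step 1, the altered and true runs can be coupled to agree except with probability $1/(4m)$.

The density of $P'_\theta$ with respect to $P_0$ is a product of at most $n_0$ factors $1+w\varphi_\theta/m$. Under $P_0$, each $w$ is a fresh uniform sign. The second moment of the density is therefore at most $(1+m^{-2})^{n_0}\le e^{d_0/2}$.

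For a given agent, let $\bar a(\varphi)\in[-1,1]$ be its expected average action in the second part, given $\varphi$. This function does not depend on the instance. Let $\rho_\theta=E[\varphi_\theta\bar a(\varphi)]$. The agent earns $T_2(1+\rho_\theta)/2$ in instance $\theta$, and Bessel's inequality gives $\sum_\theta\rho_\theta^2\le1$.

By the Cauchy–Schwarz inequality and Eq. 6,

$$\frac1{|\Theta|}\sum_\theta E_{\text{instance }\theta}\,\rho_\theta\le\frac1{4m}+\frac1{|\Theta|}\sum_\theta E_{P'_\theta}|\rho_\theta|\le\frac1{4m}+\sqrt{e^{d_0/2}e^{-d_0}}\le\frac1{2m}.$$

Some instance therefore has $\Delta\ge\frac{T_2}{T}\cdot\frac1{4m}\ge\frac1{8m}>\alpha$. ∎

**Proof of Theorem 6.3.** Set

$$t_0=\lfloor\min\{\eta,1/4\}\,T\rfloor,\quad B=\lfloor h/4\rfloor,\quad\ell=\lfloor T/(4B)\rfloor,\quad D_0=\lceil B\ell/8\rceil\ge T/64,\quad I=10n .$$

The first part has $t_0$ opening steps, followed by the blocks. Each context $i$ has a hidden string $u_i\in\{\pm1\}^{t_0}$, drawn independently and uniformly as part of the instance. After the first part, the environment draws a uniform $\tau\in[D_0]$. It also raises a flag if the executed opening differs from $u_i$ in at least $t_0/3$ places.

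The models are indexed by $\theta\in\{\pm1\}$. A style has a uniform $x$, so the entropy is at most $h$. It plays $+1$ in the opening. It plays $w=\theta$ if the flag is raised and $D<\tau$, and $w=+1$ otherwise. A supervisor is such a style, except that it plays $u_i$ in the opening. So Assumption 3 holds.

In instance $\theta$, a step of the second part earns $1/64$ if the flag is down or $a_t=\theta$, and zero otherwise. Overrides in the opening cost nothing, since the supervisor can still achieve $D=0$. An override in a block costs at most $T_2/(64D_0)\le1$. So Assumption 1 holds, and the fleet earns the maximum reward $T_2/64$.

The two instances generate identical data until an episode has both a raised flag and $D<\tau$. The second condition implies $D<B\ell/8$. Hoeffding's inequality bounds the probability of such an episode in each case.

- **On-policy.** Given the actions, $D/\ell$ is a sum of $B$ independent $[0,1]$-valued variables of mean $1/2$. The probability is at most $e^{-B/32}$.
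- **$\epsilon$-greedy with $\epsilon>1/4$.** Here $D$ is binomial with parameters $B\ell$ and $\epsilon$. The probability is at most $e^{-B/32}$.
- **$\epsilon$-greedy with $\epsilon\le1/4$.** The flag is raised with probability at most $e^{-t_0/72}$.

For small $c$, no such episode occurs, with probability at least $0.9$. The test context is also new with probability at least $0.9$.

When both events hold, the test trajectory has the same law in the two instances. Its flag is raised with probability at least $1/2$, because its hidden string is uniform and unseen. With the flag raised, each action of the second part is wrong in exactly one instance. The average gap is therefore at least

$$0.8\cdot\frac12\cdot\frac12\cdot\frac{T_2}{64T}\ge\frac1{640}.$$

If $\eta=0$, then $t_0=0$ and the flag is always raised. The on-policy case is unaffected, which proves the last claim. ∎
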